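# A SHARP CRAMÉR–EDGEWORTH THEOREM FOR THE LENGTH OF THE MINIMAL SPANNING TREE WITH SOME APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the probability density of the length of the Euclidean minimal spanning tree of $n$ independent points in $\mathbb R^q$, $q\ge2$. The sampling density is assumed to be supported on a bounded connected Lipschitz domain and to lie between two positive constants there. It is shown that the standardized length has a density equal to the normal density times $\exp O((1+|x|^3)/\sqrt n)$ for $|x|\le c\sqrt n$, where $c>0$ is a constant. For $|x|=o(\sqrt n)$ the leading term of the exponent is identified as the skewness term of Edgeworth and Cramér. In each dimension the order of the error is shown to be best possible over this class of densities. The results are applied to moderate deviations, to the distance from normality in total variation and entropy, and to a data-driven window for kernel density estimation.

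Minimal spanning tree  Local limit theorem  Moderate deviations  Edgeworth expansion  Window selection

## 1. INTRODUCTION

This paper is concerned with the distribution of the length $l_n$ of the minimal spanning tree (MST) of a random sample in $\mathbb R^q$. Chaudhuri, Chaudhuri and Murthy [1] use $h_n=(l_n/n)^{1/q}$ as the window of a kernel density estimator. Their analysis conditions on the value of $h_n$, supposes that $h_n$ has a density, and assumes a bound on that density. Our aim is to determine this density, with small relative error, far into its tails.

The first results on $l_n$ were laws of large numbers [2,3]. Central limit theorems are due to Alexander [4] and Kesten and Lee [5], with extensions by Lee [6] and Penrose [7]. Chatterjee and Sen [8] obtained the first rates, for a Poisson sample. Their bound on the Kolmogorov distance is an unspecified negative power of $n$ in the plane and a negative power of $\log n$ for $q\ge3$. Related bounds appear in [9,10]. Seppäläinen and Yukich [11] proved a large deviation principle, which gives probabilities up to a factor $e^{o(n)}$.

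A bound on the absolute error, whatever its rate, says nothing about the relative size of a smaller probability. For sums of independent variables, relative errors are given by the theorems of Cramér and Richter [12]. Results of this kind for tail probabilities are also known for geometric functionals whose range of dependence has rapidly decaying tails [13]. They do not cover the MST, which contains the percolation clusters of every radius, including the critical one.

Let $p_n$ be the density of the standardized length, $\gamma_n$ its skewness and $\varphi$ the standard normal density. For a sampling density bounded above and below on a bounded connected Lipschitz support, we prove that

$$\log\frac{p_n(x)}{\varphi(x)}=O\Big(\frac{1+|x|^3}{\sqrt n}\Big),\qquad |x|\le c\sqrt n,\tag{1}$$

$$\log\frac{p_n(x)}{\varphi(x)}=\frac{\gamma_n}{6}(x^3-3x)+o\Big(\frac{1+|x|^3}{\sqrt n}\Big),\qquad |x|=o(\sqrt n).\tag{2}$$

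The range in (1) reaches deviations of $l_n$ by a fixed fraction of its mean. No quantitative percolation estimate is used.

Several tools are borrowed. The covariance identity is Chatterjee's [14], and was applied to the MST in [8]. The passage from such identities to moderate deviations and to densities follows ideas of Chen, Fang and Shao [15] and Nourdin and Viens [16]. Shielded local patterns were used by Avram and Bertsimas [17] to bound variances. The fact that one insertion changes boundedly many edges is standard [5–7]. Austin [18] studied the link between an $\ell^1$ bound on a gradient and bounded total influence. The main step here is a second moment bound on total influence that remains valid under exponential changes of measure.

The setting and approach are described in Section 2, and (1) and (2) are proved in Section 3. Sharpness is shown in Section 4, and applications are given in Section 5.

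## 2. SETTING AND PROPOSED APPROACH

The sample consists of $n$ independent points with density $f$. The following is assumed throughout.

**Assumption 1.** $A\subset\mathbb R^q$, $q\ge2$, is the closure of a bounded connected open set with Lipschitz boundary. The density $f$ vanishes outside $A$ and lies between two positive constants on $A$.

Thus $A$ may have holes and $f$ need not be continuous. The positive constants $c,C$ depend only on $A$ and the two bounds on $f$, and may change from line to line. The sample size is always large. Statements about densities hold almost everywhere.

We magnify space by $n^{1/q}$. The sample $X=(X_1,\dots,X_n)$ then has common law $\mu$ on $\Omega=n^{1/q}A$, a set of diameter $\Delta\asymp n^{1/q}$. Let $B(z,r)$ be the intersection of a closed ball with $\Omega$. Then $\mu(B(z,r))\asymp r^q/n$ for $z\in\Omega$ and $r\le\Delta$.

There is a constant $L$ such that each $z\in\Omega$ and $r>0$ admit a connected set $V=V(z,r)$ with $B(z,r)\subset V\subset B(z,Lr)$ and

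$$\iint|u(y)-u(y')|\,d\mu_V\,d\mu_V\le Cr\int|\nabla u|\,d\mu_V\tag{3}$$

for Lipschitz $u$, where $\mu_V=\mu(\cdot\mid V)$. This is the usual $L^1$ Poincaré inequality. For $r\le c\Delta$ take a ball, or a ball cut by a half-space in a bi-Lipschitz boundary chart. For larger $r$ take $V=\Omega$.

For a finite list $Z$ of points, let $N_r(Z)$ be the number of components when points at distance at most $r$ are joined. For an interval $J\subset[0,\infty)$, Kruskal's algorithm gives

$$F_J(Z):=\int_J(N_r(Z)-1)\,dr=\sum_{e\in\mathrm{MST}(Z)}\big|J\cap[0,|e|]\big|.$$

The length is $F=F_{[0,\infty)}=\sum_\rho F^\rho$, where $F^\rho=F_{[\rho,2\rho]}$ and the *scale* $\rho$ runs over the numbers $2^j\le\Delta$, $j\in\mathbb Z$. We write $Z+y$ for insertion of a point, $Z_{-i}$ for deletion, and $D_yF(Z)=F(Z+y)-F(Z)$. Also $d(y,Z)$ is the distance from $y$ to $Z$, with $d(y,\emptyset)=\Delta$. Without an argument, $F$ means $F(X)=n^{1/q}l_n$. Put

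$$\sigma^2=\operatorname{Var}F,\qquad W=(F-EF)/\sigma,\qquad\gamma_n=EW^3.$$

Let $X'$ be an independent copy of $X$. Let $X^I$ be $X$ with $X_i$ replaced by $X_i'$ for $i\in I$, and let $[k]=\{1,\dots,k\}$. Telescoping $h(X)-h(X')$ and exchanging $X_j$ with $X_j'$ gives

$$\operatorname{Cov}(g,h)=\frac12\sum_jE\big[(g(X)-g(X^{\{j\}}))(h(X^{[j-1]})-h(X^{[j]}))\big].\tag{4}$$

For $0\le k\le n$ define

$$\delta_i=F(X)-F(X^{\{i\}}),\qquad v_i=F(X^{[k]\setminus\{i\}})-F(X^{[k]\cup\{i\}}),\qquad T_k=\frac12\sum_i\delta_iv_i.$$

Let $\mathrm{Av}_k$ denote the average over $0\le k\le n$. For symmetric $g$, relabelling in (4) yields

$$\operatorname{Cov}(g,F)=\mathrm{Av}_k\,\frac12\sum_iE\big[v_i(g(X)-g(X^{\{i\}}))\big].\tag{5}$$

Indeed, each size $0,\dots,n-1$ of $[k]\setminus\{i\}$ arises from exactly $n+1$ pairs $(k,i)$. In particular, $\mathrm{Av}_kET_k=\sigma^2$. We also put $b_k=(n/(k+1))^{1/q}$, so that $\mathrm{Av}_kb_k\le C$.

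Our approach is to show that $T_k$ stays near its mean even when the sample is reweighted to make $F$ atypical. The following class of laws is suited to this purpose.

**Definition 1.** A joint law of finitely many points of $\Omega$ is *regular* if it has a positive density with respect to the product of copies of $\mu$, and moving any one point changes this density by a factor of at most $e$.

Marginals and conditionals of regular laws are regular. Adjoining independent points with law $\mu$ also preserves regularity. Given any of the other points, each point has a $\mu$-density between $e^{-1}$ and $e$.

## 3. THEORETICAL STUDY

The lemmas are stated first, and their proofs are deferred to the Appendix. The two main theorems are then derived from them.

### 3.1. *Influence of one point on another*

For a suitable constant $K$, each $V(z,3\rho)$ can be covered by $K$ balls of radius $\rho/6$ centred in it. Call these the *test balls* of $z$. Write $\|\nabla\Gamma(Z)\|_1=\sum_i|\nabla_{Z_i}\Gamma(Z)|$. Let $\kappa$ be the largest number of unit vectors in $\mathbb R^q$ with mutual angles at least $60^\circ$.

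**Lemma 1.**

(i) $F_J$ is $\kappa$-Lipschitz in each point, and $|D_yF_J(Z)|\le\kappa\min\{|J|,d(y,Z)\}$. Also $F(X)\le Cn$.

(ii) $\|\nabla D_yF_J(Z)\|_1\le4\kappa$ almost everywhere. This remains true when one further point is present and held fixed.

(iii) If $Z\subset\Omega$ meets every test ball of $z$, then $D_yF^\rho(Z)=0$ for all $y\in B(z,\rho)$.

In Lemmas 2–5, probabilities and expectations refer to an arbitrary regular law of all the random points involved.

**Lemma 2.** Fix $y\in\Omega$ and let $Z$ have $k\le n$ points. Then $P(d(y,Z)>r)\le e^{-ckr^q/n}$ and $E\,d(y,Z)^2\le Cb_k^2$. If $k\ge n/2$, then $P(D_yF^\rho(Z)\ne0)\le Ce^{-c\rho^q}$.

In particular, $\delta_i$ and $v_i$ have bounded exponential moments under every regular law.

**Lemma 3.** Fix $\rho$ and distinct $y,y_1,y_2\in\Omega$, and let $G=D_yF^\rho$. Let $\Gamma(Z)$ be either $G(Z)$ or a Lipschitz function of $(G(Z+y_1),G(Z+y_2))$. Put $\mathcal M(Z)=E[|\Gamma(Z)|+\rho\|\nabla\Gamma(Z)\|_1]$. For lists $Z,Z'$ of a common length between $2$ and $n$,

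$$\sum_iE|\Gamma(Z)-\Gamma(Z^{\{i\}})|\le C(1+\rho^q)\Big\{\mathcal M(Z)+\frac1n\sum_i\mathcal M(Z_{-i})\Big\}.$$

**Lemma 4.** For fixed $y\in\Omega$ and lists $Z,Z'$ of length $n-1$,

$$E\Big(\sum_i|D_yF(Z)-D_yF(Z^{\{i\}})|\Big)^2\le C.$$

**Lemma 5.** Let $T_k^*$ be $T_k$ with one pair $(X_j,X_j')$ replaced by two further random points. Then $E(T_k-T_k^*)^2\le Cb_k^2$.

### 3.2. *Smoothing and change of measure*

From now on $P$ and $E$ refer to independent points.

**Construction.** For each $k$, after adjoining independent uniform variables, we can construct a $\sigma$-field $\mathcal G$, an event $\mathcal E\in\mathcal G$ and variables $U_1,\dots,U_m$, with $m\asymp n$ non-random, as follows.

(i) On $\mathcal E$, given $\mathcal G$, the $U_l$ determine $(X,X')$ and are independent with density $\chi(u)\propto(1-400u^2)_+^2$.

(ii) On $\mathcal E$ we have $F\ge m$, and both $F-\sum_lU_l$ and $F_{[R,\infty)}(X)$, for $R\ge3$, are $\mathcal G$-measurable.

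(iii) On $\mathcal E$, given $\mathcal G$, each pair $(\delta_i,v_i)$ depends on at most one $U_l$ and is $C$-Lipschitz in it.

(iv) $P(\mathcal E^c)\le e^{-cn}$, and the measure $P(\mathcal E^c,F\in du)$ has a density at most $\min(1,u)e^{-cn}$.

The construction is carried out in the Appendix. It shows that $W$ has a density $p_n$. Together with Lemma 1(i) and the Efron–Stein inequality [19], it gives

$$EF\asymp n,\qquad\sigma^2\asymp n.\tag{6}$$

**Lemma 6.** Let $\psi$ be the density of $\sigma^{-1}$ times a sum of $m$ or $m-1$ independent variables with density $\chi$. Let $\psi_y(u)\propto e^{yu}\psi(u)$ be its tilted density, with mean $a_y$. For $|y|\le\sigma/2$, the variance of $\psi_y$ is of order one, $\psi_y+|\psi_y'|+|\psi_y''|\le C$, and

$$\psi_y(a_y+u)\ge ce^{-Cu^2}\qquad\text{for }|u|\le c\sqrt n.$$

Taking $y=0$ shows that $p_n\le C$.

Now fix a real $x$ and put

$$t=1+|x|,\qquad\varepsilon=t/\sqrt n.$$

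We assume that $\varepsilon$ is below a small constant. Let $R\asymp1/\varepsilon$ be the largest power of two with $2\kappa Rt\le\sigma$, and let $\bar F=F_{[0,R]}$. For $|\lambda|\le t/\sigma$ define

$$\Lambda(\lambda)=\log Ee^{\lambda(\bar F-EF)},\qquad w=e^{\lambda(\bar F-EF)-\Lambda(\lambda)},\qquad dP_\lambda=w\,dP.$$

By Lemma 1(i), $P_\lambda$ is regular. This is the reason for the truncation.

**Lemma 7.**

(i) $E_\lambda(F-\bar F)\le C\varepsilon t^2$ and $E_\lambda e^{4|\lambda|(F-\bar F)}\le e^{Ct^4/n}$.

(ii) $E_\lambda(T_k-ET_k)^2\le C(b_kn\varepsilon)^2$.

**Lemma 8.** Uniformly for $|\lambda|\le t/\sigma$:

(i) $\Lambda'(\lambda)=\lambda\sigma^2+O(t^2)$.

(ii) $\Lambda'(\lambda)=\lambda\sigma^2+\frac12\tilde\gamma_n\sigma^3\lambda^2+o(t^2)$ as $\varepsilon\to0$, for numbers $\tilde\gamma_n=O(n^{-1/2})$ not depending on $x$.

### 3.3. *The density of the length*

**Theorem 1 (relative error).** Under Assumption 1, for all large $n$ and $|x|\le c\sqrt n$,

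$$\Big|\log\frac{p_n(x)}{\varphi(x)}\Big|\le C\,\frac{1+|x|^3}{\sqrt n}.$$

*Proof.* Take $\lambda=x/\sigma$, and write $\Lambda=\Lambda(\lambda)$ and $\Theta=e^{\lambda(F-\bar F)}$. Then

$$dP=e^{\Lambda-xW}\,\Theta\,dP_\lambda.\tag{7}$$

Lemmas 7(i) and 8(i) give

$$\log Ee^{xW}=\Lambda+O(t^4/n)=x^2/2+O(t^3/\sqrt n).\tag{8}$$

Consequently

$$P(|W|>u)\le Ce^{-u^2/4},\qquad0\le u\le c\sqrt n.\tag{9}$$

*Step 1. A rough estimate.* We claim that

$$\log p_n(x)=\Lambda-x^2+O(1+t^4/n).\tag{10}$$

Use the Construction with any $k$, and put $W_0=W-\sigma^{-1}\sum_lU_l$. On $\mathcal E$, both $W_0$ and $\Theta$ are $\mathcal G$-measurable, and under $P_\lambda$ the conditional density of $W-W_0$ is $\psi_x$. By (7),

$$p_n(x)=e^{\Lambda-x^2}E_\lambda[1_{\mathcal E}\Theta\,\psi_x(x-W_0)]+O(e^{-cn}),$$

where the last term is nonnegative. The upper bound in (10) follows from Lemmas 6 and 7(i).

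For the lower bound, Lemma 8(i) gives

$$\Lambda(\lambda\pm1/\sigma)-\Lambda(\lambda)\mp x=O(1+t^2/\sqrt n).$$

The left side is $\log E_\lambda\exp\{\pm((\bar F-EF)/\sigma-x)\}$. Jensen's inequality and Lemma 7(i) therefore give $E_\lambda|W-x|\le C(1+t^2/\sqrt n)$. Also $P_\lambda(\mathcal E^c)\le e^{C\varepsilon n-cn}$, since $0\le\bar F\le Cn$.

By Markov's inequality, with $P_\lambda$-probability at least $1/2$ the event $\mathcal E$ occurs, $\Theta\ge e^{-Ct^4/n}$, and $|x-W_0-a_x|\le C(1+t^2/\sqrt n)$. The lower bound of Lemma 6 completes the proof of (10).

*Step 2. A fine estimate.* Let $|x|\le Mn^{1/6}$, where $M$ is fixed and the constants in this step may depend on it. Put $H(x)=E[W1_{\{W>x\}}]$ and apply (5) with $g=1_{\{W>x\}}$.

For each $k$ use the corresponding Construction. Let $\mathcal G_i$ be generated by $\mathcal G$ and the one $U_l$ on which $(\delta_i,v_i)$ depends, taking $U_1$ if there is none. On $\mathcal E$ the conditional density $\psi^i$ of $W$ given $\mathcal G_i$ is a translate of $\psi$. Thus

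$$H(x)=\mathrm{Av}_k\frac1{2\sigma}\sum_iE\Big[1_{\mathcal E}v_i\int_0^{\delta_i/\sigma}\psi^i(x+u)\,du\Big]+O(e^{-cn}).$$

The function $\frac12\sum_iE[1_{\mathcal E}v_i\delta_i\psi^i]$ is the density of $E[1_{\mathcal E}T_k;W\in\cdot\,]$. Since $\mathrm{Av}_kET_k=\sigma^2$, we obtain

$$H(x)-p_n(x)=\mathrm{Av}_k\{\sigma^{-2}I_{1k}(x)+I_{2k}(x)\}+O(e^{-cn}).\tag{11}$$

Here $I_{1k}$ is the continuous density of the signed measure $E[1_{\mathcal E}(T_k-ET_k);W\in\cdot\,]$, and

$$I_{2k}(x)=\frac1{2\sigma}\sum_iE\Big[1_{\mathcal E}v_i\int_0^{\delta_i/\sigma}\{\psi^i(x+u)-\psi^i(x)\}\,du\Big].$$

Now $\psi^i(y)$ equals $e^{-xy}E[e^{xW}\mid\mathcal G_i]$ times a translate of $\psi_x$. By Lemma 6, $|(\psi^i)'(y)|\le Cte^{-xy}E[e^{xW}\mid\mathcal G_i]$. Using (7), (8) and Hölder's inequality,

$$|I_{2k}(x)|\le\frac{Ct}{\sigma^3}e^{\Lambda-x^2}\sum_iE_\lambda\big[\Theta|v_i|\delta_i^2e^{|\lambda\delta_i|}\big]\le C\varepsilon\varphi(x).$$

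To treat $I_{1k}$, let $\partial=(\sigma/m)\sum_l\partial/\partial U_l$, so that $\partial W=1$. Let $\zeta=(\sigma/m)\sum_l(\lambda+\chi'(U_l)/\chi(U_l))$. Under $P_\lambda$, given $\mathcal G$, the summands are independent and centred with bounded variance. Hence $E_\lambda[\zeta^2\mid\mathcal G]\le C$ on $\mathcal E$. Integration by parts in $U_1,\dots,U_m$, against a test function of $W$, gives

$$e^{xy-\Lambda}I_{1k}(y)=E_\lambda\big[1_{\mathcal E}\Theta\{\partial T_k+(T_k-ET_k)\zeta\}1_{\{W\le y\}}\big].\tag{12}$$

By (iii) of the Construction, $|\partial T_k|\le Cn^{-1/2}\sum_i(|\delta_i|+|v_i|)$. By Lemma 7 and the Cauchy–Schwarz inequality, the right side of (12) is $O(b_kn\varepsilon)$. Taking $y=x$ gives $\sigma^{-2}|I_{1k}(x)|\le Cb_k\varepsilon\varphi(x)$.

Since $H'(x)=-xp_n(x)$, it follows from (11) that

$$\frac{H-p_n}{\varphi}=O\Big(\frac t{\sqrt n}\Big),\qquad\Big(\frac H\varphi\Big)'=x\,\frac{H-p_n}{\varphi}=O\Big(\frac{t^2}{\sqrt n}\Big).\tag{13}$$

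Therefore $p_n(x)/\varphi(x)=c_n+O(t^3/\sqrt n)$ for $|x|\le n^{1/6}$, where $c_n=H(0)/\varphi(0)$. Integrating against $\varphi$ and using (9) gives $c_n=1+O(n^{-1/2})$. This proves the theorem when $t^3/\sqrt n$ is below a small constant. In the remaining range it follows from (8) and (10). □

**Theorem 2 (skewness term).** Under Assumption 1, $\gamma_n=O(n^{-1/2})$ and, uniformly as $(1+|x|)/\sqrt n\to0$,

$$\log\frac{p_n(x)}{\varphi(x)}=\frac{\gamma_n}6(x^3-3x)+o\Big(\frac{1+|x|^3}{\sqrt n}\Big).$$

*Proof.* By Lemma 8(ii) and (8), as $\varepsilon\to0$,

$$\log Ee^{xW}=x^2/2+\tilde\gamma_nx^3/6+o(t^3/\sqrt n).\tag{14}$$

By passing to subsequences, it suffices to treat three cases.

*Case 1: $x$ is bounded.* Put $r_n=\sqrt n(p_n-\varphi)$. Theorem 1 gives $|r_n(y)|\le Ce^{-y^2/4}$ for $|y|\le c\sqrt n$. By (9) and $|W|\le C\sqrt n$, the remaining $y$ contribute $o(1)$ to $\int e^{u|y|}|r_n(y)|\,dy$ for each fixed $u$.

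Equation (12) without tilting, together with $p_n\le C$, gives

$$|I_{1k}(y)-I_{1k}(y')|\le Cb_k\sqrt n\,\big\|1_{\mathcal E}(1+|\zeta|)1_{\{y<W\le y'\}}\big\|_2\le Cb_k\sqrt n\,|y-y'|^{1/10}$$

for $y<y'$. The last step uses Hölder's inequality and $\|1_{\mathcal E}\zeta\|_{5/2}\le C$. This moment bound follows from Rosenthal's inequality [19], since $\int|\chi'/\chi|^{5/2}\chi<\infty$.

Lemma 6 gives $|I_{2k}'|\le Cn^{-1/2}$. Also $\sqrt n(H-\varphi)$ has the locally bounded derivative $-yr_n(y)$. Thus, by (11), $r_n$ is equicontinuous on compact sets up to a uniform error $o(1)$.

Take a subsequence along which $r_n\to r$ locally uniformly and $\sqrt n\tilde\gamma_n\to\gamma$. By (14), $\int e^{uy}r(y)\,dy=\gamma u^3e^{u^2/2}/6$ for every real $u$. Hence $r(y)=\gamma(y^3-3y)\varphi(y)/6$, and $\sqrt n\gamma_n=\int y^3r_n(y)\,dy\to\gamma$. This settles Case 1. It also shows that $\gamma_n=\tilde\gamma_n+o(n^{-1/2})$, so that (14) holds with $\gamma_n$.

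In the other two cases $t\to\infty$, so the term $\gamma_nx$ is absorbed in the error.

*Case 2: $t\to\infty$ and $t=O(n^{1/6})$.* We have

$$e^{-x^2/2}Ee^{xW}=\int\varphi(y-x)\frac{p_n(y)}{\varphi(y)}\,dy.$$

By (8) at $x\pm1$, the region $|y-x|>n^{1/6}$ contributes $O(e^{-n^{1/6}})$. Elsewhere, (13) shows that $p_n/\varphi$ differs from its value at $x$ by $O(t^2(1+|y-x|)^3/\sqrt n)$. So the integral is $p_n(x)/\varphi(x)+O(t^2/\sqrt n)$, and (14) gives the result.

*Case 3: $t^3/\sqrt n\to\infty$.* Here $1+t^4/n=o(t^3/\sqrt n)$, and the result follows from (8), (10) and (14). □

## 4. SHARPNESS OF THE RESULTS

**Theorem 3.** For every $q\ge2$ there is a density satisfying Assumption 1 for which $\limsup\sqrt n|\gamma_n|>0$.

For such a density, Theorem 2 shows that along a subsequence the bound of Theorem 1 is attained, up to a constant, throughout $2\le|x|=o(\sqrt n)$.

*Proof.* Below, $\approx$ denotes equality up to an error whose absolute value has upper limit $o(\lambda^3)$, first as $n\to\infty$ and then as $\lambda\downarrow0$. By (14),

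$$\frac1n\log Ee^{\lambda F}\approx\frac{EF}n\lambda+\frac{\sigma^2}{2n}\lambda^2+\frac{\gamma_n\sigma^3}{6n}\lambda^3.\tag{15}$$

The error is uniform when $\lambda$ is replaced by a bounded multiple of itself.

Consider the uniform density on the unit cube. Steele's theorem [3] gives $F/n\to\beta>0$ almost surely, and hence in mean. By Kesten and Lee [5], $(F-EF)/\sqrt n$ converges in law to $N(0,\tau)$ with $\tau>0$. By Theorem 1, $\sigma^2/n\to\tau$. We may suppose that $\sqrt n\gamma_n\to0$ for this density, since otherwise we are done.

Now take two unit cubes with a common face, carrying constant densities $\pi_1$ and $\pi_2=1-\pi_1$. At radius $r$, only components within $r$ of the common face can merge across it. After magnification, $F$ therefore differs from the sum of the two separate lengths by at most

$$\int_0^\Delta\min\{n,C(n^{1/q}/r)^{q-1}\}\,dr=o(n).$$

Condition on the numbers $nu_1,nu_2$ of points in the cubes. Since $\lambda F\le C\lambda n$, only $u$ near $\pi$ matters for small $\lambda$. Stirling's formula and (15) for each cube give

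$$\frac1n\log Ee^{\lambda F}\approx\max_{u_1+u_2=1}\sum_{a=1}^2\Big\{\beta\lambda u_a^{1-1/q}+\frac\tau2\lambda^2u_a^{1-2/q}-u_a\log\frac{u_a}{\pi_a}\Big\}.$$

Let $\langle\cdot\rangle$ denote the $\pi$-average. Put $\beta'=\beta(1-1/q)$, $z_a=\pi_a^{-1/q}$ and $\tilde z=z-\langle z\rangle$. The maximizer is $u_a=\pi_a(1+\lambda\beta'\tilde z_a)+O(\lambda^2)$, and dropping the last term changes the maximum by $O(\lambda^4)$. The coefficient of $\lambda^3/6$ is thus

$$3\tau\beta'(1-2/q)\langle z^2\tilde z\rangle-(3/q)\beta'^3\langle z\tilde z^2\rangle+\beta'^3\langle\tilde z^3\rangle.$$

By (15) for the two-cube density, this is the limit of $\gamma_n\sigma^3/n$. As $\pi_1\to0$, each of the three averages is asymptotic to $\pi_1^{1-3/q}$. The resulting factor $3\tau\beta'(1-2/q)+\beta'^3(1-3/q)$ is negative for $q=2$ and positive for $q\ge3$. Hence the limit is non-zero for small $\pi_1$. □

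## 5. SOME APPLICATIONS

Assumption 1 remains in force. Let $s_n^2=\operatorname{Var}l_n\asymp n^{1-2/q}$, and let $\Phi$ be the standard normal distribution function.

### 5.1. *Moderate deviations*

**Corollary 1.** For $0\le x\le c\sqrt n$ and either sign,

$$P\{\pm(l_n-El_n)>xs_n\}=(1-\Phi(x))\exp O\Big(\frac{1+x^3}{\sqrt n}\Big).$$

*Proof.* Let Theorem 1 and (9) hold up to $c_0\sqrt n$, with $c_0$ small, and take $c=c_0/4$. Under both laws, the mass beyond $c_0\sqrt n$ is at most $(1-\Phi(x))/n$. Integrate Theorem 1 over the remaining $y=x+u$, using $y^3\le4x^3+4u^3$. The normal overshoot $u$ is stochastically smaller than a half-normal variable. Hence the mean of $e^{\pm Cu^3/\sqrt n}$ over this range is $1+O(n^{-1/2})$. □

Thus the normal tail is asymptotically exact for $x=o(n^{1/6})$, and is exact on the logarithmic scale for $1\ll x\ll\sqrt n$.

### 5.2. *Distance from normality*

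**Corollary 2.**

$$\int|p_n-\varphi|=\frac{|\gamma_n|}6\int|x^3-3x|\varphi(x)\,dx+o(n^{-1/2}),\qquad\int p_n\log\frac{p_n}\varphi=\frac{\gamma_n^2}{12}+o(n^{-1}).$$

*Proof.* In the second integral use the nonnegative integrand $p_n\log(p_n/\varphi)-p_n+\varphi$. By (9), $p_n\le C$ and $|W|\le C\sqrt n$, the region $|x|>n^{1/7}$ is negligible in both integrals. Elsewhere apply Theorem 2 and $\int(x^3-3x)^2\varphi=6$. □

### 5.3. *The data-driven window*

The density of $h_n=(l_n/n)^{1/q}$ is

$$g_n(\alpha)=\frac{qn\alpha^{q-1}}{s_n}\,p_n\Big(\frac{n\alpha^q-El_n}{s_n}\Big),$$

so Theorems 1 and 2 describe it as well. Assumption 4 of [1] asks that $d_n=\sup_\alpha g_n(\alpha)/(n\alpha^q)$ be bounded. We read this as an essential supremum.

**Corollary 3.** $d_n\asymp n^{1/q+1/q^2-1/2}$. Thus $d_n\to\infty$ for $q=2$, and $d_n\to0$ for $q\ge3$.

*Proof.* The ratio equals $qp_n/(\alpha s_n)$. The value $\alpha$ corresponds to $F=u=n^{1+1/q}\alpha^q$. If $u\ge m$, then $\alpha\ge cn^{-1/q^2}$, and $p_n\le C$ gives the upper bound. If $u<m$, then (ii) and (iv) of the Construction make the ratio exponentially small. The lower bound follows from (6) and Theorem 1 for $|x|\le1$. □

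So that assumption fails in the plane, even for the uniform density on a square. This concerns the hypothesis only, and does not imply that the estimator of [1] is inconsistent.

## 6. DISCUSSIONS

Theorem 1 rests on two properties of the MST. An insertion changes only boundedly many edges, however distant they are, and a point surrounded by enough others has no effect at a given scale. Theorem 2 uses in addition a known qualitative stabilization property.

Some limitations should be noted. The centring and scaling use the exact mean and variance. Densities that approach zero on their support, such as the Gaussian, are not covered. Theorem 3 does not decide whether $\sqrt n\gamma_n\to0$ for the uniform density. Terms beyond the skewness have not been obtained.

## 7. SUMMARY

For a sampling density bounded above and below on a bounded connected Lipschitz support, the MST length has a density obeying the same relative error bound as a sum of independent variables. The bound extends to deviations of a small fixed fraction of the mean. For smaller deviations its leading term is given by the skewness. The order of the bound cannot be improved over this class in any dimension $q\ge2$.

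## REFERENCES

1. D. Chaudhuri, B. B. Chaudhuri and C. A. Murthy, A data driven procedure for density estimation with some applications, *Pattern Recognition* **29**, 1719–1736 (1996).
2. J. Beardwood, J. H. Halton and J. M. Hammersley, The shortest path through many points, *Proc. Cambridge Philos. Soc.* **55**, 299–327 (1959).
3. J. M. Steele, Growth rates of Euclidean minimal spanning trees with power weighted edges, *Ann. Probab.* **16**, 1767–1787 (1988).
4. K. S. Alexander, The RSW theorem for continuum percolation and the CLT for Euclidean minimal spanning trees, *Ann. Appl. Probab.* **6**, 466–494 (1996).
5. H. Kesten and S. Lee, The central limit theorem for weighted minimal spanning trees on random points, *Ann. Appl. Probab.* **6**, 495–527 (1996).
6. S. Lee, The central limit theorem for Euclidean minimal spanning trees I, *Ann. Appl. Probab.* **7**, 996–1020 (1997); II, *Adv. Appl. Probab.* **31**, 969–984 (1999).
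7. M. D. Penrose, Multivariate spatial central limit theorems with applications to percolation and spatial graphs, *Ann. Probab.* **33**, 1945–1991 (2005).
8. S. Chatterjee and S. Sen, Minimal spanning trees and Stein's method, *Ann. Appl. Probab.* **27**, 1588–1645 (2017).
9. R. Lachièze-Rey, G. Peccati and X. Yang, Quantitative two-scale stabilization on the Poisson space, arXiv:2010.13362 (2020).
10. Z. Shi, K. Balasubramanian and W. Polonik, A flexible approach for normal approximation of geometric and topological statistics, arXiv:2210.10744 (2022).
11. T. Seppäläinen and J. E. Yukich, Large deviation principles for Euclidean functionals and other nearly additive processes, *Probab. Theory Related Fields* **120**, 309–345 (2001).
12. V. V. Petrov, *Sums of Independent Random Variables*. Springer, Berlin (1975).
13. P. Eichelsbacher, M. Raič and T. Schreiber, Moderate deviations for stabilizing functionals in geometric probability, *Ann. Inst. H. Poincaré Probab. Statist.* **51**, 89–128 (2015).
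14. S. Chatterjee, A new method of normal approximation, *Ann. Probab.* **36**, 1584–1610 (2008).
15. L. H. Y. Chen, X. Fang and Q.-M. Shao, From Stein identities to moderate deviations, *Ann. Probab.* **41**, 262–293 (2013).
16. I. Nourdin and F. G. Viens, Density formula and concentration inequalities with Malliavin calculus, *Electron. J. Probab.* **14**, 2287–2309 (2009).
17. F. Avram and D. Bertsimas, On central limit theorems in geometrical probability, *Ann. Appl. Probab.* **3**, 1033–1046 (1993).
18. T. Austin, On the failure of concentration for the $\ell_\infty$-ball, arXiv:1309.3315 (2013).
19. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, Oxford (2013).
20. L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Struct. Algorithms* **30**, 307–358 (2007).

## APPENDIX

### *Proof of Lemma 1*

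(i) An MST minimizes the sum of any nondecreasing function of the edge lengths. So $F_J$ is a minimum of finitely many Lipschitz functions. When the interpoint distances are distinct, the MST is unique, locally constant and has degrees at most $\kappa$. This gives the Lipschitz constant. Moving $y$ onto a point of $Z$ gives the bound $\kappa d(y,Z)$.

At radius $r$ a new point touches at most $\kappa$ components, which gives the bound $\kappa|J|$. Finally, $N_r(X)\le\min(n,Cn/r^q)$ for $r\le\Delta$, so $F(X)\le Cn$.

(ii) By the cycle property, every edge of $\mathrm{MST}(Z+y)$ not incident to $y$ belongs to $\mathrm{MST}(Z)$. The two trees therefore differ in fewer than $2\kappa$ edges. Common edges cancel in $D_yF_J$, and each other edge contributes at most $2$ to $\|\nabla D_yF_J\|_1$.

(iii) Let $\rho\le r\le2\rho$. The closed $\rho/3$-neighbourhoods of the components of $Z$ at radius $r$ are disjoint. They cover the connected set $V(z,3\rho)$, so exactly one of them meets it. Since $B(y,2\rho)\subset V(z,3\rho)$, the point $y$ touches exactly one component. Thus $N_r$ is unchanged. □

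### *Proof of Lemma 2*

By successive conditioning, a fixed set $B$ contains none of the $k$ points with probability at most $(1-\mu(B)/e)^k$. Apply this to $B(y,r)$ and to the test balls of $y$, and use Lemma 1(iii). □

### *Proof of Lemma 3*

Given $Z_{-i}$, both $Z_i$ and $Z_i'$ have $\mu$-densities in $[e^{-1},e]$. It therefore suffices to bound $\sum_iE|u_i|$, where $u_i=\Gamma(Z)-\Gamma(Z_{-i})$. Let $Y=\{y,y_1,y_2\}$. Call $i$ *sparse* if $B(Z_i,2K\rho)$ contains fewer than $K$ other points of $Z$.

Suppose that $i$ is sparse and this ball misses $Y$. Then no path with steps at most $2\rho$ joins $Z_i$ to $Y$. The effect of $Z_i$ on $N_r$, for $r\le2\rho$, is the same whichever points of $Y$ are present. Hence $u_i=0$.

At most $C$ sparse points lie within $2K\rho$ of $Y$, because a set of diameter $2K\rho$ contains at most $K$ sparse points. Their contribution is at most

$$CE|\Gamma(Z)|+C(\rho^q/n)\sum_iE|\Gamma(Z_{-i})|.$$

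For the other indices, let $z$ run over a maximal $\rho$-separated subset of $\Omega$, and put $V_z=V(z,(2K+3L+1)\rho)$. The balls $B(z,\rho)$ cover $\Omega$, and the sets $V_z$ have bounded overlap. Each test ball of $z$ lies in $V_z$ and has $\mu_{V_z}$-measure at least $c$.

Fix $z$ and condition on $I=\{i:Z_i\in V_z\}$. A non-sparse point can lie in $B(z,\rho)$ only if $|I|\ge K+1$, so assume this. Take $i\in I$ and a set $I'$ of $K$ other indices of $I$. Condition also on all points with indices outside $I'$, and suppose $Z_i\in B(z,\rho)$.

The $K$ free points have a density between $e^{-K}$ and $e^K$ relative to $\mu_{V_z}^{\otimes K}$. When they occupy the $K$ test balls, $u_i=0$ by Lemma 1(iii). So $u_i$ vanishes on a set of product measure at least $c$. Applying (3) one coordinate at a time, we find that the conditional mean of $|u_i|$ is at most that of $C\rho\sum_{h\in I'}|\nabla_hu_i|$. Averaging over $I'$ gives

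$$E\big[|u_i|1_{\{Z_i\in B(z,\rho)\}}\mid I\big]\le\frac{C\rho}{|I|-1}\sum_{h\in I\setminus\{i\}}E\big[|\nabla_h\Gamma(Z)|+|\nabla_h\Gamma(Z_{-i})|\;\big|\;I\big].$$

Sum over $i\in I$ and take expectations. In the first term each $h$ occurs $|I|-1$ times. In the second use $P(Z_i\in V_z\mid Z_{-i})\le C\rho^q/n$. The non-sparse points of $B(z,\rho)$ thus contribute at most

$$C\rho\,E\sum_{h:Z_h\in V_z}|\nabla_h\Gamma(Z)|+\frac{C\rho^{q+1}}n\sum_iE\sum_{h\ne i:Z_h\in V_z}|\nabla_h\Gamma(Z_{-i})|.\tag{A1}$$

Summing over $z$ completes the proof. □

### *Proof of Lemma 4*

Fix $\rho$, and put $G=D_yF^\rho$ and $a_i=|G(Z)-G(Z^{\{i\}})|\le2\kappa\rho$. A gradient vanishes almost everywhere on the zero set of its function. So Lemmas 1–3 give, for lists of length $n-1$ or $n-2$,

$$E\sum_ia_i\le C\rho(1+\rho^q)e^{-c\rho^q}.\tag{A2}$$

For the second moment we use the tent functions $s\mapsto(a-|s-g|)_+$, where $a\ge0$. They satisfy

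$$\int\big|(a-|s-g|)_+-(a'-|s-g'|)_+\big|\,ds\ge\tfrac14a\min(a,|g-g'|).\tag{A3}$$

If $a'\le a/2$, this follows by comparing the areas $a^2$ and $a'^2$. Otherwise integrate the difference against $\operatorname{sign}(s-g)$. The result has absolute value at least $a'\min(a',|g-g'|)$.

Fix $j$ and condition on $y_1=Z_j$ and $y_2=Z_j'$. For a list $S$ define

$$a(S)=|G(S+y_1)-G(S+y_2)|,\qquad\Gamma_s(S)=\big(a(S)-|s-G(S+y_1)|\big)_+.$$

As a function of $s$, $\Gamma_s(S)$ is supported on an interval of length $2a(S)$. Lemma 1 gives

$$\int\big(|\Gamma_s(S)|+\rho\|\nabla\Gamma_s(S)\|_1\big)\,ds\le C\rho\,a(S).$$

Apply Lemma 3 to $\Gamma_s$ with $S=Z_{-j}$, integrate over $s$, and use (A3). Since $a(S)=a_j$, this yields

$$\sum_{i\ne j}E[a_j\min(a_j,a_i)]\le C\rho(1+\rho^q)\Big\{Ea_j+\frac1n\sum_{i\ne j}Ea(S_{-i})\Big\}.$$

Here $a(S_{-i})$ is the quantity $a_j$ for the list $Z_{-i}$. Hence (A2) bounds the sum over $j$ of the braces. Since $(\sum_ia_i)^2\le2\sum_{i,j}a_j\min(a_j,a_i)$ and $a_j^2\le2\kappa\rho a_j$, we get

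$$\Big\|\sum_ia_i\Big\|_2\le C\rho(1+\rho^q)e^{-c\rho^q}.$$

This is summable over dyadic $\rho$, and Minkowski's inequality finishes the proof. □

### *Proof of Lemma 5*

A star denotes evaluation after the replacement. The term $i=j$ is bounded in $L^2$ by Lemmas 1 and 2. For $i\ne j$,

$$|\delta_iv_i-\delta_i^*v_i^*|\le|\delta_i-\delta_i^*|\,|v_i|+|v_i-v_i^*|\,|\delta_i^*|.\tag{A4}$$

Take $Z=X_{-j}$ and $Z'=X'_{-j}$. Then $|\delta_i-\delta_i^*|$ is at most the sum of $|D_yF(Z)-D_yF(Z^{\{i\}})|$ over $y=X_j,X_j^*$. Lemma 4, applied conditionally on $y$, gives $\|\sum_{i\ne j}|\delta_i-\delta_i^*|\|_2\le C$.

Expand the square of $\sum_{i\ne j}|\delta_i-\delta_i^*||v_i|$ and consider the term with indices $i,i'$. Let $S$ be the list of the $X_l'$ with $l\in[k]\setminus\{i,i',j\}$. The factor $|\delta_i-\delta_i^*||\delta_{i'}-\delta_{i'}^*|$ does not involve $S$. Also $|v_i|\le\kappa\{d(X_i,S)+d(X_i',S)\}$, and likewise for $i'$. Given all points outside $S$, Lemma 2 bounds the mean of $|v_iv_{i'}|$ by $Cb_k^2$. So this sum has $L^2$ norm at most $Cb_k$.

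Exchanging $X_l$ and $X_l'$ for all $l\le k$ preserves regularity and interchanges $|\delta_i|$ and $|v_i|$. The same argument therefore handles the second term of (A4). □

### *Construction*

Choose a number of order $n$ of disjoint Euclidean balls of radius $4$ inside $\Omega$, and call them *cells*. Fix a maximal $1/2$-separated subset $e_1,\dots,e_N$ of the sphere of radius $3$ about the origin, and put $e_0=\frac23e_1$. Let $I$ be the larger of $[k]$ and its complement.

A cell with centre $z$ is *ready* if:

- it contains exactly $N+2$ of the $2n$ points of $X$ and $X'$;
- all of these are of the form $X_i$ with $i\in I$;
- one lies within $1/10$ of each of $z,z+e_0,\dots,z+e_N$.

This has probability at least $c$. Let $\xi$ be the point near $z$ and $\xi_0$ the point near $z+e_0$. The other $N$ points form the *shell*.

In any finite set that meets the cell in exactly this pattern, $\xi$ is a leaf of the MST attached to $\xi_0$. To see this, note that $1.8\le|\xi-\xi_0|\le2.2$, while every other point $y$ has $|\xi-y|\ge2.8$. The shell and $\xi_0$ are connected by steps of length at most $1.2$. A point $y$ outside the cell is within $|y-z|-2.4<|y-\xi|$ of the shell. So each edge $\xi y$ with $y\ne\xi_0$ is the strictly longest edge of some cycle.

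Condition on the ready cells, the indices in their patterns, and all points other than their points $\xi$. The $\xi$ are then independent, with laws $\mu_z=\mu(\cdot\mid B(z,1/10))$.

Let $\nu$ be the law of $\xi_0+(|z-\xi_0|+U)\theta$. Here $U$ has density $\chi$, and $\theta$ is independent and uniform on the unit vectors within $1/50$ of the direction of $z-\xi_0$. This law is supported in $B(z,1/10)$ and has bounded density. So $c_1\nu\le\mu_z$ for a constant $c_1>0$. Using an independent uniform variable, declare a ready cell *active* with probability $c_1(d\nu/d\mu_z)(\xi)$. Given that the cell is active, $\xi$ has law $\nu$.

The expected number of active cells is at least $2c_2n$, for some $c_2>0$. Changing one underlying variable changes this number by at most $2$. Put $m=\lfloor c_2n\rfloor$. By the bounded differences inequality [19], there are fewer than $m+2$ active cells with probability at most $e^{-cn}$.

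Let $\mathcal E$ be the event that at least $m$ cells are active, and let $U_1,\dots,U_m$ be the radial variables of the first $m$ of them. Let $\mathcal G$ be generated by the conditioning above, the set of active cells, the $m$ directions $\theta$, and the remaining points $\xi$. Property (i) holds by construction, and (ii) follows from the leaf property.

For (iii), consider a ready cell not containing $X_i$. Its pattern is intact in both samples defining $\delta_i$. It is either intact in both samples defining $v_i$ or absent from both. So its variable $U_l$ cancels. The Lipschitz bound comes from Lemma 1(i).

For (iv), every tree has a leaf, so $F=F(X_{-i})+|X_i-X_j|$ for some $i\ne j$. On $\mathcal E^c$, fewer than $m+2$ cells are active after $X_i$ is replaced by a fresh independent point. This last event does not involve $X_i$. Given all other variables, $|X_i-X_j|$ has density at most $Cr^{q-1}/n\le C\min(1,r)$ at $r\le\Delta$. Since $r\le F$, summing over $i,j$ gives the density bound $Cn^2\min(1,u)e^{-cn}$. This proves (iv) with a smaller $c$. □

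### *Proof of Lemma 6*

For $|y|\le\sigma$, $\psi_y$ is the density of a sum of order $n$ independent log-concave variables, each with variance of order $1/n$. It is therefore log-concave with variance of order one. A log-concave density with standard deviation $s$ is at most $1/s$ everywhere and at least $1/(8s)$ at its mean [20].

Split the sum into three nearly equal parts. Each part has a bounded unimodal density, whose derivative thus has bounded $L^1$ norm. The upper bounds follow by convolution.

Let $\ell(y)=\log\int e^{yu}\psi(u)\,du$. Then $\ell'(y)=a_y$ and $\ell''\asymp1$ on $[-\sigma,\sigma]$. Choose $y'$ with $a_{y'}=a_y+u$, so that $|y'-y|\le C|u|$. Then

$$\psi_y(a_{y'})=\psi_{y'}(a_{y'})\exp\{(y-y')\ell'(y')+\ell(y')-\ell(y)\}\ge ce^{-Cu^2}.\qquad\square$$

### *Proof of Lemma 7*

(i) We may assume $R\le\Delta$, since otherwise $F=\bar F$. Cover $\Omega$ by at most $Cn/R^q\le Ct^2$ balls of radius $R/16$. Let $O$ be the union of those containing no point of $X$, and put $\Xi=n\mu(O)$. A union bound over subfamilies gives

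$$P_\lambda(\Xi\ge u)\le2^{Ct^2}e^{-u/e}.$$

Suppose that $r\ge R$ and $N_r(X)\ge2$. Since $\Omega$ is connected, each component has a point of $\Omega$ at distance exactly $r/4$ from it. The balls of radius $r/16$ about these points are disjoint. They are at distance at least $3r/16$ from $X$, and so lie in $O$. Thus $N_r(X)\le C\Xi/r^q$. Integrating over $r\ge R$ gives $F-\bar F\le C\varepsilon\Xi$. Both assertions follow from the tail bound on $\Xi$.

(ii) Let $w_j=E[w\mid X_1,\dots,X_j]$, which is a regular density. Let a star denote resampling of the $j$th pair. Then

$$w_j^*/w_j=E_\lambda\big[e^{\lambda(\bar F^*-\bar F)}\mid X_1,\dots,X_j,X_j^*\big].$$

The exponent is at most $1$ in absolute value. It is also at most $\kappa|\lambda|\{d(X_j,S)+d(X_j^*,S)\}$, where $S=(X_l)_{l>j}$. Lemma 2 gives the pointwise bound

$$|w_j^*-w_j|\le C\varepsilon b_{n-j}w_j.\tag{A5}$$

For any bounded $g$, exchanging the old and new pair gives

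$$E[(w_j-w_{j-1})g]=\tfrac12E[(w_j-w_j^*)(g-g^*)].\tag{A6}$$

Take $g=(T_k-ET_k)^2$ and $M_j^2=E[w_jg]$, and note that $E[w_jg^*]=M_{j-1}^2$. By (A5), (A6), Lemma 5 and the Cauchy–Schwarz inequality,

$$|M_j^2-M_{j-1}^2|\le C\varepsilon b_{n-j}b_k(M_j+M_{j-1}).$$

Hence $M_n\le M_0+Cb_kn\varepsilon$. The Efron–Stein inequality and Lemma 5 give $M_0\le Cb_k\sqrt n\le Cb_kn\varepsilon$. □

### *Proof of Lemma 8*

(i) Let $\bar\delta_i$ be $\delta_i$ with $\bar F$ in place of $F$. Summing Lemmas 1 and 2 over $\rho\ge R$ shows that $\delta_i-\bar\delta_i$ is $O(\varepsilon^2)$ in every $L^p(P_\lambda)$. Since $|\lambda\bar\delta_i|\le1$,

$$1-w(X^{\{i\}})/w(X)=1-e^{-\lambda\bar\delta_i}=\lambda\delta_i-\tfrac12\lambda^2\delta_i^2+O(\varepsilon^3)$$

in $L^2(P_\lambda)$. Apply (5) with $g=w$. Using Lemma 7(i) and $n\varepsilon^3=\varepsilon t^2$, we get

$$\Lambda'(\lambda)=\mathrm{Av}_k\Big\{\lambda E_\lambda T_k-\frac{\lambda^2}4\sum_jE_\lambda[v_j\delta_j^2]\Big\}+O(\varepsilon t^2).$$

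Let $\omega_j=(X_j,X_j')$, and let $\tilde\omega_j=(\tilde X_j,\tilde X_j')$ be independent copies. Each index now carries four points. Put $\tau_j=T_k(\omega^{[j-1]})-T_k(\omega^{[j]})$, the replacements being taken from $\tilde\omega$. Let $\tilde\delta_j$ be $\delta_j$ with $\tilde X_j$ in place of $X_j'$. Identity (4) for the pairs, with Lemma 5, gives

$$E_\lambda T_k-ET_k=\frac\lambda2\sum_jE_\lambda[\tilde\delta_j\tau_j]+O(b_kn\varepsilon^2).$$

Thus, with $Y_j=\frac12\tilde\delta_j\tau_j-\frac14v_j\delta_j^2$,

$$\Lambda'(\lambda)=\lambda\sigma^2+\lambda^2\,\mathrm{Av}_k\sum_jE_\lambda Y_j+O(\varepsilon t^2).$$

Under every regular law, $\|Y_j\|_{3/2}\le Cb_k$. This proves (i).

(ii) Put $\tilde\gamma_n=2\sigma^{-3}\mathrm{Av}_k\sum_jEY_j$. Fix $\eta>0$. It suffices to show that $E_\lambda Y_j-EY_j\to0$ as $\varepsilon\to0$, uniformly for $k\ge\eta n$ and $j\le(1-\eta)n$. Indeed, the other terms contribute $O(\eta^{1/2}t^2)$. Note that $\varepsilon\to0$ forces $n\to\infty$.

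*Local functions.* Call two indices *$D$-adjacent* if a point of one is within distance $D$ of a point of the other. Let $\mathcal N_j$ consist of the indices within two steps of $j$, together with their points. Under a regular law, each $l\ne j$ belongs to $\mathcal N_j$ with probability at most $C_D/n$. Resampling $X_l$ leaves $\mathcal N_j$ unchanged unless $l$ belongs to it before or after. Summing (A6) and using (A5), we get

$$|E_\lambda g(\mathcal N_j)-Eg(\mathcal N_j)|\le C_{D,\eta}\,\varepsilon\qquad\text{whenever }|g|\le1.\tag{A7}$$

*Stabilization.* Say that $y$ is *$D$-stable* in $Z$ if the MST edges gained and lost on inserting $y$ are the same for all finite sets agreeing with $Z$ within distance $D$ of $y$. Only sets with distinct interpoint distances are considered. These edges then lie within distance $D$ of $y$.

We use the following known result: for a homogeneous Poisson process in $\mathbb R^q$, the origin is almost surely $D$-stable for some finite $D$ (Lee [6]; Penrose [7, Section 3.2]).

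Around an interior Lebesgue point of $f$, the magnified sample restricted to a fixed ball converges in total variation to such a process. Hence, for $y$ of law $\mu$ and an independent sample $Z$ of size $n-1$,

$$\lim_{D\to\infty}\limsup_{n\to\infty}P(y\text{ is not }D\text{-stable in }Z)=0.\tag{A8}$$

*Far indices.* The variable $\tau_j$ is a sum over $i$. Call $i$ *near* if it equals $j$ or is $D_0$-adjacent to $j$, and *far* otherwise. Use (A4) and integrate out $|v_i|$ and $|\delta_i^*|$ as in Lemma 5. The far part of $\tau_j$ then has $L^1(P_\lambda)$ norm at most $Cb_k$ times a sum of four quantities of the form

$$E_\lambda\sum_{i:\,Z_i,Z_i'\notin B(y,D_0)}|D_yF(Z)-D_yF(Z^{\{i\}})|.\tag{A9}$$

Here $y$ is a point of index $j$, and $Z$ contains one prescribed point of every other index.

Split (A9) into scales. By (A2), all but finitely many scales may be discarded at an arbitrarily small cost. Consider a remaining $\rho$, with $D_0/\rho$ large. In the proof of Lemma 3, taking $Y=\{y\}$, the sparse far points contribute nothing. Moreover, (A1) is needed only for sets $V_z$ outside $B(y,D_0/2)$. The gradients there vanish when $y$ is $D_0/2$-stable in the list concerned. Deleting $Z_i$ affects this stability with probability at most $CD_0^q/n$. So this scale contributes at most

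$$C_\rho\{P_\lambda(y\text{ is not }D_0/2\text{-stable in }Z)+CD_0^q/n\}.$$

By (A7) and (A8), the far part of $\tau_j$ tends to zero in $L^1(P_\lambda)$ when $\varepsilon\to0$ and then $D_0\to\infty$. The same holds under $P=P_0$.

*Near indices.* Fix $D_0$, and let $Y_j^0$ be $Y_j$ with only the near terms kept in $\tau_j$. It is a polynomial in insertion costs $D_yF(Z_{-i})$. In each of these, $i$ is near, $y$ is one of its four points, and $Z$ is one of five prescribed selections of one point per index.

For a given selection, call $i$ *bad* if one of its points is not $D$-stable in $Z_{-i}$. Under $P$ we may permute the four points within each index, after which the indices are exchangeable. So the expected number of bad near indices equals

$$E\big[1_{\{j\text{ bad}\}}\#\{i\text{ near}\}\big]\le C_{D_0}P(j\text{ bad})^{1/2}.$$

By (A8), this is small when $D\ge D_0$ and $n$ are large. The event that no near index is bad is determined by $\mathcal N_j$, and on this event so is $Y_j^0$. By (A7), the event is also likely under $P_\lambda$.

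Thus $Y_j$ can be approximated arbitrarily well in probability, under both $P$ and $P_\lambda$, by one and the same function of $\mathcal N_j$. The $L^{3/2}$ bound allows us to truncate both variables at a fixed level. Then (A7) gives $E_\lambda Y_j-EY_j\to0$. □
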